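# ALMOST EVERYWHERE DIFFERENTIABILITY OF METRIC PROJECTIONS ON FINITE DIMENSIONAL NORMED SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The real normed spaces of finite dimension $n\ge 3$ in which the metric projection onto every nonempty closed set is differentiable almost everywhere are characterized by a roundness condition at each point of the unit sphere. No regularity of the norm is assumed. Among the spaces $\ell_p^n$, $n\ge3$, only $\ell_2^n$ has this property.

**Introduction.** Let $F$ be a nonempty closed subset of a finite dimensional real normed space $X$. The *metric projection* $P_F$ assigns to each $x\in X$ the set of points of $F$ nearest to $x$. This paper determines, for $\dim X\ge3$, the norms for which $P_F$ is differentiable almost everywhere, whatever $F$ may be.

Kruskal [9] found a convex set in Euclidean $R^3$ whose metric projection lacks directional derivatives at some points. Holmes [6] observed in reply that the projection onto a closed convex set in Euclidean space is always differentiable almost everywhere. He also showed that the first order smoothness of the distance to a convex set survives when the quadratic norm is replaced by a differentiable one. Asplund [2] extended the almost everywhere statement to all closed subsets of Euclidean space, and the problem of finding the norms for which it remains true goes back to his note.

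Abatzoglou [1] proved the statement for $C^2$ norms whose square has positive definite Hessian. Finer results for this class are due to Kolasiński and Santilli [7]. Zajíček [11] showed that strict convexity suffices in the plane, but not in dimension three. For $\ell_p^n$ with $2<p<\infty$, Sjödin [10] proved that the $i$th coordinate of $P_F(x)$ is differentiable almost everywhere where it differs from $x_i$, and obtained a Hölder estimate where it does not.

Our main result (Theorem 3) is the following. *If $3\le\dim X<\infty$, then every $P_F$ is differentiable almost everywhere if and only if, for each unit vector $b$ and each functional $\nu$ with $\|\nu\|=\nu(b)=1$, there is a constant $H$ such that*
$$\|b+v\|\le\|b+w\|\qquad\text{whenever } v,w\in\ker\nu \text{ and } H\|v\|\le\|w\| .$$
The constant may depend on $b$ in any way. The condition asks that the sphere bend away from its tangent hyperplane at comparable rates in all directions. What the common rate is does not matter: the sphere may be flat to infinite order at $b$, or have infinite curvature there. It follows that for $n\ge3$ the property fails in $\ell_p^n$ for every $p\ne2$, and that in these dimensions it passes from $X$ to $X^*$.

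The positive results in [1], [2] and [7] rest on semiconcavity of the distance function and on second order information about the norm. Neither is available here. We prove instead that two segments of best approximation cannot nearly cross in a region filled mostly by segments with round directions. The converse is proved by building a compact set out of staircases. That set is not convex, and we make no claim of necessity when only convex sets $F$ are admitted.

The first two sections collect facts about segments of best approximation and about the roundness condition. The next two prove the two halves of the result, each in a pointwise form for strictly convex norms. The last section contains the characterization and its consequences.

**1. Preliminaries.** Throughout, $X$ has finite dimension $n\ge2$, $S$ is its unit sphere, $B(x,r)$ is a closed ball, $|A|$ is the Lebesgue measure of $A$, and $\operatorname{sgn}(x)=x/\|x\|$. We write $P$ for $P_F$ and $d$ for the distance to $F$.

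Following [11], we call $P$ *differentiable* at $x$ if $P(x)$ is a single point and there is a linear map $T$ with
$$\sup_{y'\in P(x')}\|y'-P(x)-T(x'-x)\|=o(\|x'-x\|).$$
We call $P$ *pointwise Lipschitz* at $x$ if $P(x)$ is a single point and $\sup_{y'\in P(x')}\|y'-P(x)\|=O(\|x'-x\|)$. The latter holds, with constant 2, at every point of $F$.

**Lemma 1.** *$P$ is differentiable at almost every point at which it is pointwise Lipschitz.*

**Proof.** Let $p$ be any selection of $P$. By Stepanoff's theorem [5, 3.1.9], a map between finite dimensional spaces is differentiable at almost every point where it is pointwise Lipschitz. Let $C_j$ be the set of $x$ such that $\|y'-p(x)\|\le j\|x'-x\|$ whenever $\|x'-x\|<1/j$ and $y'\in P(x')$. The points in question form the union of the $C_j$. Almost every $x\in C_j$ is a point of outer density of $C_j$, and at such a point
$$\operatorname{diam}P(x')\le 2j\operatorname{dist}(x',C_j)=o(\|x'-x\|).$$
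Differentiability of $p$ at $x$ then implies that of $P$. q.e.d.

For the rest of this section let $X$ be strictly convex. For $\tau>0$ put
$$E_\tau=\{q\in X:\ d(q+\tau b)-d(q-\tau b)=2\tau\ \text{ for some } b\in S\}.$$
This set is closed. If $q$ and $b$ are as in the definition, then $d(q+sb)=d(q)+s$ for $|s|\le\tau$, because $d$ is nonexpansive.

Suppose also that $d(q-sb')=d(q)-s$ for some $b'\in S$ and $s>0$. Then $\|\tau b+sb'\|\ge\tau+s$, whence $b'=b$. So $b=b(q)$ is unique, it depends continuously on $q\in E_\tau$ by compactness, and $P(q)$ is the single point $q-d(q)b(q)$.

The next lemma uses an approximation by finite sets which is familiar from variational and mass transport problems; compare [3], [4].

**Lemma 2.** *Let $X$ be strictly convex.*

(a) *$P$ is single-valued almost everywhere.*

(b) *Almost every $x\notin F$ belongs to some $E_\tau$.*

(c) *If $N$ is a null set and $\tau>0$, then for almost every $x\in E_\tau$ we have $x+sb(x)\notin N$ for almost every $s\in(-\tau,\tau)$.*

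**Proof.** Suppose that $d$ is differentiable at $x\notin F$ and that $y\in P(x)$. The functional $Dd(x)$ has norm at most 1 and takes the value 1 at $\operatorname{sgn}(x-y)$. By strict convexity this determines $y$, so (a) follows from Rademacher's theorem.

For $0<\lambda<1$ define $\Phi_\lambda(x)=P(x)+\lambda(x-P(x))$. This map is continuous on the Borel set where $P$ is single-valued. We claim that
$$|\Phi_\lambda^{-1}(A)|\le\lambda^{-n}|A|\qquad\text{for every Borel set } A.\tag{1.1}$$
If $F$ is finite, the cells $V_y=\{x:P(x)=\{y\}\}$ are disjoint and cover almost all of $X$. On $V_y$ the map $\Phi_\lambda$ is the homothety with center $y$ and ratio $\lambda$, and by the triangle inequality it maps $V_y$ into itself. This gives (1.1).

In general, take an increasing sequence of finite subsets of $F$ with dense union. The corresponding maps converge to $\Phi_\lambda$ almost everywhere. Fatou's lemma gives (1.1) for open $A$, and outer regularity gives it for all Borel $A$.

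Each $\Phi_\lambda$ takes its values in $G=F\cup\bigcup_jE_{1/j}$, and $\Phi_\lambda(x)\to x$ as $\lambda\to1$. So for every open ball $U$,
$$|U|\le\liminf_{\lambda\to1}|\Phi_\lambda^{-1}(U\cap G)|\le|U\cap G| .$$
This proves (b).

In (c) we may take $N$ to be Borel. By (1.1) and Fubini's theorem, for almost every $x$ the segment $[P(x),x]$ meets $N$ in a set of length zero. This settles negative $s$. Now apply the same statement to each of the nonempty closed sets $F_c=\{d\ge c\}$ with $c$ rational. If $x\in E_\tau$ and $d(x)<c<d(x)+\tau$, then $x+(c-d(x))b(x)$ is a point of $F_c$ nearest to $x$. This settles positive $s$. q.e.d.

**2. Roundness of the unit sphere.** A *support pair* $(b,\nu)$ consists of $b\in X$ and $\nu\in X^*$ with $\|b\|=\|\nu\|=\nu(b)=1$. Given such a pair, we write
$$M=\ker\nu,\qquad g(w)=\|b+w\|-1\quad(w\in M).$$
The function $g$ is convex and nonnegative, and $g(0)=0$. For $H\ge1$ we call the pair *$H$-round* if
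$$g(v)\le g(w)\qquad\text{whenever } v,w\in M \text{ and } H\|v\|\le\|w\|.\tag{2.1}$$
We call $b$ *quasi-umbilic* if each support pair at $b$ is $H$-round for some $H$. This is a pointwise relative of the uniform condition of round sections studied for convex functions by Kovalev and Maldonado [8].

For $\delta>0$, let $r(\delta)$ be the radius of the largest ball of $M$ about the origin contained in $\{g\le\delta\}$. Let $R(\delta)$ be the radius of the smallest such ball containing $\{g\le\delta\}$.

**Lemma 3.** (a) *If $b$ is not a smooth point of $S$, there is a support pair $(b,\nu)$ which is not $H$-round for any $H$, and for which $g(tw)=o(t)$ as $t\downarrow0$ for some nonzero $w\in M$. In particular, quasi-umbilic points are smooth.*

(b) *If every point of $S$ is quasi-umbilic, then $X$ is strictly convex.*

(c) *If $X$ is strictly convex, a support pair is $H$-round for some $H$ exactly when $R(\delta)/r(\delta)$ stays bounded as $\delta\downarrow0$.*

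**Proof.** (a) Choose $w$ at which the support functionals at $b$ do not all agree. Let $\nu$ be one of them for which $\nu(w)$ is largest, and replace $w$ by $w-\nu(w)b$. The one-sided derivative of the norm at $b$ is now zero in the direction $w$ and positive in the direction $-w$. Thus $g(tw)=o(t)$, while $g(-tw)\ge ct$ for some $c>0$. This is incompatible with (2.1).

(b) Let $[b,b+w]$ be a nondegenerate maximal segment in $S$, and let $\nu$ support the unit ball along it. Then $g(w)=0$ and $g(-w/H)>0$ for every $H$, so (2.1) fails.

(c) Here $g(w)>0$ for $w\ne0$, and (2.1) is equivalent to the inequality $R(\delta)\le Hr(\delta)$ for all $\delta>0$. Since $\delta\le r(\delta)\le R(\delta)\le\delta+2$, only small $\delta$ matter. q.e.d.

Let $\Sigma_H$ be the set of smooth points of $S$ whose support pair is $H$-round. The quasi-umbilic points form the union of the $\Sigma_H$, $H=1,2,\dots$.

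Each $\Sigma_H$ is a Borel set. Indeed, the smooth points form a $G_\delta$ set on which $\nu$ depends continuously on $b$. Moreover the $H$-round pairs form a closed set: if $(b_k,\nu_k)\to(b,\nu)$ and $v,w\in\ker\nu$ satisfy $H\|v\|<\|w\|$, apply (2.1) to $v-\nu_k(v)b_k$ and $w-\nu_k(w)b_k$ and pass to the limit. The case of equality follows by continuity.

**3. Differentiability of the metric projection.** The object of this section is the following theorem.

**Theorem 1.** *Let $X$ be strictly convex and let $F\subset X$ be nonempty and closed. Then $P_F$ is differentiable at almost every point of $F$, and at almost every point $x\notin F$ for which $\operatorname{sgn}(x-P_F(x))$ is quasi-umbilic.*

We shall compare two nearby directions of approximation $b_1,b_2\in S$. Suppose that $0<\beta=\|b_1-b_2\|\le1$, and put
$$e=\tfrac12(b_1+b_2),\qquad W=[-e,e]+B(0,\beta).\tag{3.1}$$
The set $W$ is a thin symmetric convex body containing $b_1$ and $b_2$. Its gauge $\rho_W$ is a norm on $X$. The first lemma shows that, in this norm, the error in the affine approximation of $d$ is controlled by a single directional derivative of $d$.

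**Lemma 4.** *Let $q\in E_\tau$ and $b(q)\in\Sigma_H$, and put $K=9H$. Then $d$ is differentiable at $q$. With $\nu=Dd(q)$ and $\Delta=2-\nu(b_1+b_2)$,*
$$|d(q+h)-d(q)-\nu(h)|\le K\Delta\,\rho_W(h)\qquad\text{whenever }\rho_W(h)\le\tau/K.$$

**Proof.** Write $b=b(q)$, let $\nu$ be the support functional at $b$, and set $\Lambda(z)=\|z\|-\nu(z)$. The function $\Lambda$ is nonnegative and sublinear, and $\Lambda(z+sb)\le\Lambda(z)$ for $s\ge0$. Comparing $d(q+h)$ with $d(q-\tau b)$ and with $d(q+\tau b)$ gives
$$-\Lambda(\tau b-h)\le d(q+h)-d(q)-\nu(h)\le\Lambda(\tau b+h).\tag{3.2}$$
As $b$ is a smooth point, this shows that $Dd(q)=\nu$.

Let $w_i=b_i-\nu(b_i)b\in M$ and $a=\max(\|w_1\|,\|w_2\|)$. Since $b+w_i=b_i+(1-\nu(b_i))b$, we have $\Lambda(b+w_i)\le\Lambda(b_i)\le\Delta$. Hence, by (2.1),
$$\Lambda(b+v)\le\Delta\qquad\text{for } v\in M,\ \|v\|\le a/H.\tag{3.3}$$

We claim that $\beta\le3a$. This is clear if $a\ge1/3$. Otherwise the inequalities $1-a\le|\nu(b_i)|\le1$ and $|\nu(b_1)-\nu(b_2)|\le1$ force the two numbers $\nu(b_i)$ to have the same sign. They then differ by at most $a$, and the claim follows.

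Now let $h\in W$ and $h'=h-\nu(h)b$. Then $|\nu(h)|\le2$ and $\|h'\|\le a+2\beta\le7a$. From (3.3) and the identity
$$Kb+h=7H\Big(b+\frac{h'}{7H}\Big)+(2H+\nu(h))\,b$$
we get $\Lambda(Kb+h)\le K\Delta$. Finally, if $0<s=\rho_W(h)\le\tau/K$, then
$$\Lambda(\tau b\pm h)\le s\,\Lambda(Kb\pm h/s)\le K\Delta s,$$
and (3.2) applies. q.e.d.

The second lemma is the heart of the proof. Its constants must not depend on the norm, since it will be applied to $\rho_W$ with $\beta\to0$.

**Lemma 5.** *Given $n$ and $K\ge1$, put $\eta=\frac14\exp(-10^5K^2)$ and $\varepsilon=\frac12(\eta/3)^n$. Let $\rho$ be a norm on $R^n$, let $U_r=\{\rho\le r\}$, and let $b_1,b_2\in U_1$. Let $f$ be a Lipschitz function on $R^n$ such that*
$$\Delta(x)=2-Df(x)(b_1+b_2)\ge0\quad\text{almost everywhere.}$$
*Suppose that $E\subset U_3$ is a measurable set of points of differentiability of $f$, that $|U_3\setminus E|\le\varepsilon|U_3|$, that $\inf_E\Delta>0$, and that*
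$$|f(x)-f(q)-Df(q)(x-q)|\le K\Delta(q)\,\rho(x-q)\qquad(q\in E,\ x\in U_3).\tag{3.4}$$
*Then there is no $z\in U_\eta$ for which*
$$f(b_2)-f(0)=1=f(z)-f(z-b_1).\tag{3.5}$$

**Proof.** Let $m=\inf_E\Delta$, and choose $p\in E$ with $\Delta(p)\le2m$. Put $e=\frac12(b_1+b_2)$ and
$$u(x)=\frac{f(x)-f(p)-Df(p)(x-p)}m,\qquad\sigma=\frac\Delta m=\sigma(p)-2\,Du(\cdot)\,e .$$
Then $\sigma\ge0$ almost everywhere, $\sigma\ge1$ on $E$, and $\sigma(p)\le2$. By (3.4), $|u|\le12K$ on $U_3$, and (3.4) holds with $u,\sigma$ in place of $f,\Delta$. So for $q\in E\cap U_2$ and $h\in U_1$ we have $|Du(q)h|\le24K+K\sigma(q)\le25K\sigma(q)$. Consequently
$$|u(x)-u(q)|\le26K\sigma(q)\,\rho(x-q)\qquad(q\in E\cap U_2,\ x\in U_3).\tag{3.6}$$
Let $\operatorname{av}_w$ denote the mean value over $w\in U_\eta$. By the choice of $\varepsilon$, the set $E$ fills at least half of every translate of $U_\eta$ contained in $U_3$.

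We first show that for each $y\in U_1$ the oscillation $\omega$ of $u$ on $y+U_\eta$ is less than $1/6$. Let $w\in U_\eta$ and $\eta\le s\le1/4$. The point $q=y+w+se$ lies in $U_2$, and is within $\rho$-distance $3s$ of every point of $y+U_\eta$. If $q\in E$, then (3.6) gives $\omega\le156Ks\,\sigma(q)$. Therefore
$$\operatorname{av}_w\sigma(y+w+se)\ge\frac{\omega}{312Ks}\qquad(\eta\le s\le1/4).$$
On the other hand, $\sigma$ is a directional derivative up to a constant, so
$$\int_0^{1/4}\operatorname{av}_w\sigma(y+w+se)\,ds=\frac{\sigma(p)}4-2\operatorname{av}_w\big[u(y+w+\tfrac14e)-u(y+w)\big]\le49K .$$
It follows that $\omega\log(1/(4\eta))\le312\cdot49\,K^2$, and hence $\omega<1/6$.

Now suppose that (3.5) holds with $z\in U_\eta$. For $w\in U_\eta$ we have
$$f(w+b_2)-f(w-b_1)-2=[f(w+b_2)-f(b_2)]+[f(0)-f(z)]+[f(z-b_1)-f(w-b_1)].$$
The increments of the argument in the three brackets are $w$, $-z$ and $z-w$. They add up to zero, so $f$ may be replaced by $mu$ on the right. The oscillation estimate at $y=b_2$, $0$ and $-b_1$ shows that the right side exceeds $-m/2$. Hence
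$$\int_0^1\operatorname{av}_w\sigma\big(w-b_1+s(b_1+b_2)\big)\,ds=\frac1m\operatorname{av}_w\big[2-f(w+b_2)+f(w-b_1)\big]<\frac12 .$$
But $\sigma\ge1$ on $E$, so the integrand on the left is at least $1/2$ for every $s$. This is a contradiction. q.e.d.

**Proof of Theorem 1.** By Lemma 1 it is enough to show that $P$ is pointwise Lipschitz at almost every $x\notin F$ with quasi-umbilic direction. For positive integers $H$ and $j$ consider the Borel set
$$E^{H,j}=\{q\in E_{1/j}:\ b(q)\in\Sigma_H\}.$$
Let $N$ be the null set of points which belong to some $E^{H,j}$ without being points of density of it. After discarding a null set, we may suppose that the point $x_0$ under consideration satisfies Lemma 2(b), and also Lemma 2(c) for this $N$ and each $\tau=1/j$ with $x_0\in E_\tau$.

Let $b_0=b(x_0)$. Choose $H$ and $\tau=1/j$ with $b_0\in\Sigma_H$ and $x_0\in E_{2\tau}$. Then $x_0+sb_0$ belongs to $E^{H,j}$ for all $|s|\le\tau$, and is a point of density of this set for almost all such $s$.

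Put $K=9H$ and $t=\tau/(6K)$. Let $T_r$ be the set of points within distance $r$ of the segment $\{x_0+sb_0:|s|\le3t\}$. For small $r$, each point of $T_r$ lies in $B(x_0+sb_0,2r)$ for all $s$ in a subinterval of $[-3t,3t]$ of length $r$. By dominated convergence,
$$|T_r\setminus E^{H,j}|\le\frac1r\int_{-3t}^{3t}|B(x_0+sb_0,2r)\setminus E^{H,j}|\,ds=o(r^{n-1}).\tag{3.7}$$

Let $x'$ be near $x_0$ and let $y'\in P(x')$. Set $b_1=\operatorname{sgn}(x'-y')$, $b_2=b_0$ and $\beta=\|b_1-b_2\|$. Since $P(x_0)$ is a single point, $\beta\to0$ as $x'\to x_0$, uniformly in the choice of $y'$. We may assume that $d(x')\ge t$ and $\beta\le1$.

Suppose that $\beta>0$, and define $W$ by (3.1). Then $x_0+3tW\subset T_{5t\beta}$. Also $|W|\ge c\beta^{n-1}$ with $c>0$ depending only on $X$, because $\|e\|\ge1/2$. We apply Lemma 5 with
$$\rho=\rho_W,\qquad f(x)=t^{-1}d(x_0+tx),\qquad E=\{x\in3W:\ x_0+tx\in E^{H,j}\}.$$
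By (3.7), $|3W\setminus E|\le\varepsilon|3W|$ once $\beta$ is small. Wherever $f$ is differentiable we have $\Delta\ge2-\|b_1+b_2\|$, which is positive by strict convexity. Lemma 4 gives (3.4), since $6t=\tau/K$.

The point $z=(x'-x_0)/t$ satisfies (3.5), because $d(x_0+tb_2)=d(x_0)+t$ and $d(x'-tb_1)=d(x')-t$. We conclude that $\eta<\rho_W(z)\le\|z\|/\beta$, so that
$$\beta\le\frac{\|x'-x_0\|}{\eta t}.$$
This inequality is trivial when $\beta=0$. Finally, $y'=x'-d(x')b_1$ and $P(x_0)=x_0-d(x_0)b_0$, whence
$$\|y'-P(x_0)\|\le\Big(2+\frac{d(x_0)}{\eta t}\Big)\|x'-x_0\| .$$
Thus $P$ is pointwise Lipschitz at $x_0$. q.e.d.

**4. Failure of differentiability.** We now show that, for $n\ge3$, no further direction can be admitted in Theorem 1.

**Theorem 2.** *Let $X$ be strictly convex, let $n\ge3$, and suppose that $b\in S$ is not quasi-umbilic. Then there are a compact set $F$ and a set $A\subset X\setminus F$ of positive measure with the following properties. For each $x\in A$, $P_F(x)$ is a single point and $\operatorname{sgn}(x-P_F(x))=b$. No selection of $P_F$ is differentiable at any point of $A$.*

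The sets $\{g\le\delta\}$ can fail to be round by being thin, or by having the origin close to their boundary. The next lemma treats both possibilities at once.

**Lemma 6.** *Under these hypotheses there is a support pair $(b,\nu)$ with the following property. For any $\kappa,\gamma\in(0,1)$ there are $\delta>0$, a nonzero $w\in M$ and $\phi\in M^*$ of norm 1 such that, with $l=\kappa\|w\|$,*
$$\|w\|\le\gamma,\qquad\delta\le\gamma l,\qquad g(w)\le\delta/2,\qquad|\phi(w)|\le l,\tag{4.1}$$
$$g(v)\ge\frac{\delta\,|\phi(v)|}{\kappa l}\qquad\text{whenever } v\in M \text{ and } \phi(v)\le-\kappa l.\tag{4.2}$$

**Proof.** Choose $\nu$ so that the pair is not $H$-round for any $H$, and so that $g(tw_0)=o(t)$ as $t\downarrow0$ for some $w_0\ne0$. If $b$ is smooth the second requirement is automatic, and otherwise Lemma 3(a) applies. It implies that $\delta/R(\delta)\to0$. Also $R(\delta)\to0$, by strict convexity.

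By Lemma 3(c) there are $\delta_k\to0$ with $r(\delta_k)/R(\delta_k)\to0$. We may assume that the convex sets $C_k=R(\delta_k)^{-1}\{g\le\delta_k\}$ converge in the Hausdorff metric to a convex set $C$. This set contains the origin and a unit vector, and the origin is not interior to it. So the closed convex cone $\Gamma$ generated by $C$ is neither $\{0\}$ nor $M$.

*Since $\dim M\ge2$*, the cone $\Gamma$ has a nonzero boundary point. Let $\phi$ be a functional of norm 1 which vanishes at that point and is nonnegative on $\Gamma$. Then there is $c\in C$ with $|\phi(c)|<\kappa\|c\|$.

Choose $c_k\in C_k$ converging to $c$, and put $\delta=\delta_k$ and $w=\frac12R(\delta_k)c_k$. For large $k$, (4.1) holds. Moreover $\phi>-\kappa l$ on $\{g\le\delta\}$ for large $k$, because $\min_{C_k}\phi\to0$ while $l/R(\delta_k)\to\kappa\|c\|/2>0$. If $\phi(v)=-\lambda\kappa l$ with $\lambda\ge1$, it follows that $g(v)\ge\lambda g(v/\lambda)\ge\lambda\delta$. This is (4.2). q.e.d.

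**Proof of Theorem 2.** Fix the pair given by Lemma 6. Fix also positive numbers $\kappa_1,\kappa_2,\dots$ with $\sum\kappa_j\le1/8$; a further smallness condition on this sum, depending only on $M$, is imposed below. Put $\delta_0=l_0=1$. Applying Lemma 6 with $\kappa=\kappa_j$ and $\gamma$ sufficiently small, choose $\delta_j,w_j,\phi_j,l_j$ successively so that, with $L_j=4\|w_j\|$,
$$6L_j<l_i,\qquad\delta_j/L_j\le2^{-j-4}\delta_i\qquad(0\le i<j).\tag{4.3}$$

In each hyperplane $\{\phi_j=kL_j-3l_j\}$ of $M$, with $k$ an integer, take a maximal set of points at mutual distances at least $L_j$. Let $Y_j$ be the union of these sets. Distinct points of $Y_j$ are at least $L_j$ apart, and every point of $M$ is within $2L_j$ of $Y_j$. With $\chi_j$ the characteristic function of $Y_j$, define
$$\psi_j(y)=\delta_j\big(\lfloor\phi_j(y)/L_j\rfloor+\chi_j(y)\big).$$
The graph of $\psi_j$ is a staircase, with isolated points raised to the height of a step shortly before that step begins.

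Let $\Omega$ be the closed unit ball of $M$. On $\Omega$ we have $|\psi_j|\le2\delta_j/L_j$, so (4.3) gives
$$\sum_{j>i}\sup_\Omega|\psi_j|\le\delta_i/8\qquad(i\ge0).\tag{4.4}$$
Hence $\psi=\sum\psi_j$ is upper semicontinuous on $\Omega$, and $|\psi|\le1/8$. The set
$$F=\{y+sb:\ y\in\Omega,\ -\tfrac14\le s\le\psi(y)\}$$
is therefore compact.

Let $z\in M$, $\frac54<t<\frac74$ and $y+sb\in F$. The distance from $z+tb$ to $y+sb$ equals $T+Tg((z-y)/T)$, where $T=t-s\in[1,2]$. By convexity of $g$,
$$t-s+g\big(\tfrac12(z-y)\big)\le\|(z+tb)-(y+sb)\|\le t-s+g(z-y).\tag{4.5}$$

Define
$$Z=\{z\in\tfrac12\Omega:\ \operatorname{dist}(\phi_j(z),L_j\mathbf Z)\ge4l_j\ \text{ for all } j\ge1\}.$$
The $j$th condition removes from $\frac12\Omega$ a set of $(n-1)$-dimensional measure at most $C\kappa_j$, where $C$ depends only on $M$. We take $\sum\kappa_j$ so small that $Z$ has positive measure. Then $A_0=\{z+tb:z\in Z,\ \frac54<t<\frac74\}$ has positive measure in $X$. Let $A$ be the set of points of $A_0$ which are points of density of $A_0$.

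We first compute $P$ on $A_0$. Let $z\in Z$ and $y\in\Omega$. Choose the integer $k$ with $(k-1)L_j+4l_j\le\phi_j(z)\le kL_j-4l_j$. Then $z\notin Y_j$, so $\psi_j(z)=(k-1)\delta_j$. Suppose that $\psi_j(y)-\psi_j(z)=i\delta_j$ with $i\ge1$. Then $\phi_j(y)\ge(k-1+i)L_j-3l_j$, and so $\phi_j(y-z)\ge il_j$. By (4.2), $g(\frac12(z-y))\ge i\delta_j/(2\kappa_j)$. Thus in all cases
$$\psi_j(y)-\psi_j(z)\le2\kappa_j\,g\big(\tfrac12(z-y)\big).$$
Summing over $j$ gives $\psi(y)-\psi(z)\le\frac14g(\frac12(z-y))$. Since $g$ vanishes only at the origin, (4.5) now shows that
$$P(z+tb)=z+\psi(z)b\qquad(z+tb\in A_0).\tag{4.6}$$
This proves the first assertion.

Let $\pi$ be the linear projection of $X$ onto $M$ along $b$. Suppose that a selection $p$ of $P$ is differentiable at $x=z+tb\in A$. By (4.6) the map $\pi\circ(I-p)$ vanishes on $A_0$, which has density 1 at $x$. So its derivative at $x$ is zero, that is,
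$$\pi(x'-p(x'))=o(\|x'-x\|).\tag{4.7}$$
Given $j$, choose $y'\in Y_j$ within $2L_j$ of $z$, and put $z'=y'+w_j$ and $x'=z'+tb$. Then $y'\in\Omega$ and $\|x'-x\|\le9\|w_j\|$. We shall show that every $y+sb\in P(x')$ satisfies $\|z'-y\|\ge\|w_j\|$. As $j\to\infty$, this contradicts (4.7).

Assume instead that $\|z'-y\|<\|w_j\|$. Both $y$ and $y'$ are within $3L_j$ of $z$. By (4.3) and the definition of $Z$, we have $\psi_i(y)=\psi_i(y')=\psi_i(z)$ for $1\le i<j$. With (4.4) this yields
$$\psi(y')-\psi(y)\ge\psi_j(y')-\psi_j(y)-\delta_j/4.\tag{4.8}$$
Write $\phi_j(y')=kL_j-3l_j$. Then $\psi_j(y')=k\delta_j$, and $\phi_j(z')\le kL_j-2l_j$ by (4.1). Since $0<\|y-y'\|<L_j$, the point $y$ is not in $Y_j$, and $\phi_j(y)<(k+1)L_j$. There are two cases.

If $\phi_j(y)<kL_j$, then $\psi_j(y)\le(k-1)\delta_j$. If $\phi_j(y)\ge kL_j$, then $\psi_j(y)=k\delta_j$ and $\phi_j(\frac12(z'-y))\le-l_j$, so that $g(\frac12(z'-y))\ge\delta_j$ by (4.2). In either case
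$$\psi_j(y')-\psi_j(y)+g\big(\tfrac12(z'-y)\big)\ge\delta_j .$$
Combining this with (4.5), (4.8) and (4.1), we find
$$\|x'-(y+sb)\|\ge t-\psi(y')+\tfrac34\delta_j>t-\psi(y')+g(w_j)\ge\|x'-(y'+\psi(y')b)\| .$$
So $y+sb$ is not a nearest point to $x'$, contrary to its choice. q.e.d.

**5. The characterization and some consequences.** The two preceding sections combine to give the main result.

**Theorem 3.** *For a real normed space $X$ of finite dimension $n\ge3$, the following are equivalent.*

(a) *For every nonempty closed $F\subset X$, the metric projection $P_F$ is differentiable almost everywhere.*

(b) *For every nonempty compact $F\subset X$, the metric projection $P_F$ is pointwise Lipschitz almost everywhere.*

(c) *Every point of the unit sphere is quasi-umbilic.*

**Proof.** That (c) implies (a) follows from Lemma 3(b), Lemma 2(a) and Theorem 1. Clearly (a) implies (b).

Assume (b). Suppose that a functional $\nu$ of norm 1 takes the value 1 at two points $b,b'\in S$, and let $F=\ker\nu\cap B(0,2)$. For $\|x\|<1$, both $x-\nu(x)b$ and $x-\nu(x)b'$ belong to $P_F(x)$. Hence $b=b'$ by (b), and $X$ is strictly convex. Now Lemma 1 and Theorem 2 give (c). q.e.d.

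Let us say that $X$ has *property* (D) if it satisfies (a). By Lemma 3, a space of dimension at least three with property (D) is both smooth and strictly convex.

**Corollary 1.** *For $n\ge3$ and $1\le p\le\infty$, the space $\ell_p^n$ has property* (D) *if and only if $p=2$.*

**Proof.** In $\ell_2^n$ every support pair is 1-round. For $p=1$ and $p=\infty$ the space is not strictly convex. In the remaining cases take $b=2^{-1/p}(1,1,0,\dots,0)$. The vectors $v=(1,-1,0,\dots,0)$ and $w=(0,0,1,0,\dots,0)$ lie in $M$. As $t\downarrow0$, $g(tv)$ is of exact order $t^2$ and $g(tw)$ is of exact order $t^p$. So (2.1) fails when $p\ne2$. q.e.d.

For $p>2$, Theorem 2 with this $b$ produces points of nondifferentiability at which $x$ and $P_F(x)$ have the same third coordinate. This is the case left undecided in [10].

The same comparison of orders applies to any strictly convex norm of class $C^2$ away from the origin. By Lemma 3(c), a point of $S$ is quasi-umbilic if the Hessian of $g$ at the origin is positive definite, which recovers the theorem of [1]. It is not quasi-umbilic if this Hessian is singular but nonzero. The only points that need further examination are thus the flat points in the sense of [6], where the Hessian vanishes. For analytic norms the Taylor series decides the matter.

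**Corollary 2.** *Let $n\ge3$ and let the norm be real analytic away from the origin. Then $X$ has property* (D) *if and only if, at every $b\in S$, the first nonzero homogeneous term in the Taylor series of $g$ at the origin is positive definite.*

**Proof.** By analyticity $S$ contains no segment, so $X$ is strictly convex. Let the term in question have degree $k$; it is nonnegative because $g$ is. If it is positive definite, then $g(w)$ is comparable to $\|w\|^k$ near the origin, and Lemma 3(c) applies. Otherwise there are nonzero $v,w\in M$ such that $g(tv)$ is of exact order $t^k$ while $g(tw)=O(t^{k+1})$, and (2.1) fails. q.e.d.

Property (D) does not bound the curvature of the sphere from either side. Let $f$ be a convex function on $[0,\infty)$ with $f(0)=f'(0)=0$, of class $C^2$ with $f''>0$ on $(0,\infty)$. Give $R^{n-1}\times R$ the norm whose unit ball is
$$\{(v,s):\ f(\|v\|_2)+s^2\le1\}.$$
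Away from the poles $(0,\pm1)$ the sphere is of class $C^2$ with positive curvature. At the poles $g$ is an increasing function of $\|v\|_2$, so the support pairs there are 1-round. Thus every such space has property (D). Yet $f$ may vanish to infinite order at 0, or $f(r)/r$ may tend to zero arbitrarily slowly.

Our last consequence is not apparent from the definition of property (D).

**Corollary 3.** *Let $n\ge3$. Then $X$ has property* (D) *if and only if $X^*$ has property* (D).

**Proof.** Suppose that $X$ has property (D). Then $X$ is smooth, so $X^*$ is strictly convex. Every support pair of $X^*$ has the form $(\nu,b)$, where $(b,\nu)$ is a support pair of $X$, and the latter is $H$-round for some $H$. Put
$$G(t)=\max\{g(v):v\in M,\ \|v\|\le t\},\qquad\Gamma(s)=\sup_{t\ge0}\frac{1+st}{1+G(t)} .$$
The function $\Gamma$ is nondecreasing, and $G(\|w\|/H)\le g(w)\le G(\|w\|)$ by (2.1).

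Let $\xi\in X^*$ satisfy $\xi(b)=0$ and $\|\xi\|\le1$. In computing $\|\nu+\xi\|$ we may disregard vectors at which $\nu\le0$, so
$$\|\nu+\xi\|=\sup_{w\in M}\frac{1+\xi(w)}{1+g(w)} .$$
The restriction of $\xi$ to $M$ has norm at least $\|\xi\|/2$. It follows that
$$\Gamma(\|\xi\|/2)\le\|\nu+\xi\|\le\Gamma(H\|\xi\|).$$
Hence $\|\nu+\xi\|\le\|\nu+\xi'\|$ whenever $\xi(b)=\xi'(b)=0$ and $2H\|\xi\|\le\|\xi'\|\le1$. By Lemma 3(c), the pair $(\nu,b)$ is $H'$-round for some $H'$. Theorem 3 now shows that $X^*$ has property (D). The converse follows because $X^{**}=X$. q.e.d.
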